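# The Negative Curvature Approach to GD Convergence: Reaching the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## 1 Overview

We study the network $\hat y_d=f_3(Wx_d)$ of Jeff Edmonds's working notes *The Gradient Independence Approach to GD Convergence* (v3, October 2026), cited as [E]. The $D$ feature vectors $x_d\in\mathbb R^M$ and the random Fourier feature (RFF) readout $f_3$ are frozen. Gradient descent (GD) trains $W\in\mathbb R^{M'\times M}$.

The main result of [E] is linear convergence with $MM'\gtrsim D^{3/2}\sqrt{\log D}$ parameters, conditional on an unproved static eigenvalue bound. Its stated goal is $\Theta(D)$.

We reach that goal with an explicit constant. For labels $y$, define

$$\operatorname{load}(X,y)=\max_{\emptyset\ne T\subseteq[D]}\frac{\sum_{d\in T}(1+y_d^2/4)}{\dim\operatorname{span}\{x_d:d\in T\}}.$$

Our main result, Theorem 14, shows that plain GD converges linearly to zero error once

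$$(1-\varepsilon)M'\ \ge\ \operatorname{load}(X,y) \tag{W}$$

and $M'$ is at least logarithmically large. For features in general position:

- about $1.25\,D$ parameters suffice for any $\pm1$ labels;
- $(1+O(\varepsilon))D$ parameters suffice for bounded labels, after multiplying the readout by a constant;
- with fewer than $D$ parameters, almost no label vector can be fitted.

Theorem 14 takes the features and the Gaussian frequencies on a fine grid, dithers the frequencies slightly, and uses a large random initialization. Its linear rate is not explicit. For unrounded Gaussian frequencies we prove the underlying landscape theorem under (W), and convergence at an explicit rate when $M'\gtrsim D+\|y\|^2$.

The argument runs as follows.

$$\boxed{\text{Nearly independent 2-jets}}\xrightarrow{\S4}\boxed{\text{Negative curvature}}\xrightarrow{\S5}\boxed{\text{Benign landscape}}\xrightarrow{\S6,\ \S7}\boxed{\mathcal E_t\to0}$$

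| Step | Proved in | Width |
|---|---|---|
| Benign landscape where pre-activations are separated, Gaussian RFF | Corollary 12 | (W) |
| GD converges linearly, grid RFF | Theorem 14 | (W) |
| Almost no labels can be fitted, any $C^1$ readout | Proposition 15 | $M'<\operatorname{load}(X,0)$ |
| GD converges with $\lambda_{\min}(R_t)\ge M'/2$, Gaussian RFF | Theorem 17 | $M'\gtrsim D+\lVert y\rVert^2$ |

**Key distinction (first order vs. second order).** The bootstrap in [E] keeps the Gram matrix $R$ close to its initial value. We allow $R$ to change arbitrarily and show instead that every critical point with nonzero error is a strict saddle. The obstructions to uniform control of $R$ on a ball [E, §8] therefore do not apply.

## 2 Setup and Notation

Write $m=M'$. Throughout, $D\ge2$, $L\ge1$ and $\varepsilon,\delta\in(0,1/2)$. The letters $C,c$ denote universal positive constants, and a $C$ in a hypothesis is sufficiently large.

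- The features $x_d$ are distinct and nonzero, with $\|x_d\|\le1$. They are the columns of $X$.
- The labels are arbitrary, but fixed before $f_3$ and $W_0$ are drawn.
- For the proof, each point may have its own readout $h_d:\mathbb R^m\to\mathbb R$. The network is the case $h_d=f_3$ for all $d$.
- $a_d,g_d,H_d$ are the value, gradient and Hessian of $h_d$ at $Wx_d$, and $G=[g_1,\dots,g_D]$.
- $e_d=a_d-y_d$, $\ \mathcal E=\sum_d e_d^2$, and $\mathcal E_T=\sum_{d\in T}e_d^2$.
- The Jacobian is $JU=(g_d^TUx_d)_d$, and $R=JJ^T=(G^TG)\odot(X^TX)$.

Differentiation gives

$$\tfrac12\nabla\mathcal E=\sum_de_dg_dx_d^T,\qquad \tfrac12\nabla^2\mathcal E=J^TJ+B,\qquad B[U,U]=\sum_de_d\,(Ux_d)^TH_d(Ux_d). \tag{1}$$

**Definition 1 (Readouts).** The RFF readout, normalised to unit variance, is

$$f_3(z)=\sqrt{2/F}\,\sum_{j=1}^F\beta_j\cos(\omega_j^Tz+\phi_j),\qquad \beta_j\sim\mathcal N(0,1),\quad \phi_j\sim\mathrm{Unif}[0,2\pi],$$

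with all variables independent. We use two frequency laws. Both have densities, as in [E, Definition 24].

- *Gaussian:* $\omega_j\sim\mathcal N(0,I_m)$.
- *Grid, with precision $Q\in\mathbb N$ and dither $\tau>0$:* $\omega_j=\bar\omega_j+\tau\nu_j$. Here $\bar\omega_j$ is a $\mathcal N(0,I_m)$ vector rounded to $Q^{-1}\mathbb Z^m$, and $\nu_j$ is independent and uniform on $[-1,1]^m$.

GD is the iteration $W_{t+1}=W_t-\eta\nabla\mathcal E(W_t)$.

**Definition 2 (Benign Sets and Success).** A set $\mathcal W$ is *benign* if every $W\in\mathcal W$ with $\nabla\mathcal E=0$ and $\nabla^2\mathcal E\succeq0$ has $\mathcal E=0$ and $R\succ0$. A GD run *succeeds* if it converges to a point with $\mathcal E=0$ and $\inf_t\lambda_{\min}(R_t)>0$.

If $\eta\sup\|\nabla^2\mathcal E\|<1$, the descent lemma gives

$$\mathcal E_t-\mathcal E_{t+1}\ge\tfrac\eta2\|\nabla\mathcal E_t\|_F^2=\tfrac12\|\nabla\mathcal E_t\|_F\,\|W_{t+1}-W_t\|_F. \tag{2}$$

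Since $\|\nabla\mathcal E\|_F^2=4e^TRe$, any step with $R_t\succeq\mu I$ then satisfies

$$\mathcal E_{t+1}\le(1-2\eta\mu)\mathcal E_t,\qquad \|W_{t+1}-W_t\|_F\le\tfrac2{\sqrt\mu}\big(\sqrt{\mathcal E_t}-\sqrt{\mathcal E_{t+1}}\big). \tag{3}$$

These are the inequalities of [E, Theorem 28 and Proposition 34].

## 3 Architecture Analysis: Nearly Independent Jets

Give the space $\mathrm{Sym}_m$ of symmetric matrices the Frobenius inner product, and define

$$\Xi_d=(H_d+a_dI)/\sqrt2,\qquad \mathsf j(W)=(a_d,g_d,\Xi_d)_{d\in[D]}.$$

The jet $\mathsf j(W)$ has dimension at most $n_0=D(m+1)^2$. Put $\zeta=1/(10n_0)$.

**Definition 3 (Regular System).** Suppose the $h_d$ are smooth and depend linearly on one finite-dimensional standard Gaussian vector $\beta$. The system is *regular on $\mathcal W$* if $\|\operatorname{Cov}\mathsf j(W)-I\|\le\zeta$ for every $W\in\mathcal W$.

For the Gaussian readout we work on the separated region

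$$\mathcal W_L=\Big\{W:\ \|W\|_F<L,\ \ \min_{d\ne d'}\|Wx_d-Wx_{d'}\|>C_0\sqrt{\log(Dm)}\Big\},$$

where $C_0$ is a large universal constant. For features in $Q^{-1}\mathbb Z^M$ we also use the family

$$h_d(z)=\sqrt{2/F}\sum_j\beta_j\cos(\omega_j^Tz+\theta_j^Tx_d+\phi_j),\qquad \theta_j\in(\mathbb R/2\pi Q\mathbb Z)^M. \tag{4}$$

The *periodic model* is (4) with $\omega_j=\bar\omega_j$ and independent uniform $\theta_j$. In §7 it arises as a limit of the actual network.

**Lemma 4 (RFF Systems Are Regular).** *Let $L\le e^m$ and $F\ge(Dm/\delta)^C$. Each of the following holds with probability at least $1-\delta/8$ over the variables other than $\beta$.*

*(a) The Gaussian readout is regular on $\mathcal W_L$.*

*(b) If $Q\ge(Dm)^C$, the periodic model is regular on $\{\|W\|_F<L\}$.*

*Proof.* Let $\psi_{jd}$ be the argument of the $j$th cosine at point $d$. In the standard orthonormal basis, each coordinate of the jet is $\sqrt{2/F}\sum_j\beta_jP(\omega_j)\operatorname{cs}(\psi_{jd})$, where $P$ is one of

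$$1,\qquad-\omega^{(i)},\qquad-\omega^{(i)}\omega^{(k)}\ (i<k),\qquad\big(1-(\omega^{(i)})^2\big)/\sqrt2.$$

Here $\operatorname{cs}$ is sine for degree one and cosine otherwise. These polynomials are orthonormal under $\mathcal N(0,I_m)$. Each covariance entry is an average of $F$ i.i.d. terms.

*Means.* In (a), averaging over $\phi_j$ shows that each diagonal block has mean $I$. For $d\ne d'$ and $v=W(x_d-x_{d'})$, the mean of an entry has modulus at most

$$\big|\mathbb E\,P(\omega)P'(\omega)e^{i\omega^Tv}\big|\le C(1+\|v\|)^4e^{-\|v\|^2/2}.$$

In (b), rounding changes each mean in a diagonal block by $O(1/Q)$. The off-diagonal means vanish, because for distinct grid points $x_d,x_{d'}$ the pair $(\theta_j^Tx_d+\phi_j,\ \theta_j^Tx_{d'}+\phi_j)$ is uniform modulo $2\pi$. In both cases the mean covariance is within $\zeta/2$ of $I$.

*Fluctuations.* Each summand is a function of $(Wx_d,Wx_{d'})$, which lies in a product of two balls of radius $L$. It is bounded by $C(1+\|\omega_j\|)^4$ and has Lipschitz constant at most $C(1+\|\omega_j\|)^5$.

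Take an $F^{-1/2}$-net of each ball, giving at most $(3L\sqrt F)^{2m}$ pairs. Apply symmetrization and the maximal inequality for Rademacher sums on the net, and the Lipschitz bound off it. The expected uniform deviation of one entry is then at most $Cm^{5/2}\sqrt{\log(3LF)/F}$.

Sum over the at most $n_0^2$ entries. By Markov's inequality, the uniform deviation in operator norm is at most $\zeta/2$ with the stated probability. ∎

**Step size.** The value, gradient and Hessian of every readout above are bounded in norm by $\Lambda=\sqrt{2/F}\sum_j|\beta_j|(1+\|\omega_j\|^2)$. By (1),

$$\sup\|\nabla^2\mathcal E\|\le\Lambda_*:=2D\Lambda(2\Lambda+\|y\|_\infty).$$

We have $\mathbb E\Lambda\le Cm\sqrt F$ for the Gaussian and periodic models, and (W) gives $\|y\|_\infty\le2\sqrt m$. Hence, for $F\ge(Dm/\delta)^C$ and $\eta\le F^{-2}$,

$$\mathbb P(\eta\Lambda_*<1)\ge1-\delta/8. \tag{5}$$

## 4 Negative Curvature on an Arbitrary Subspace

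On $\ker J$ the Hessian of $\mathcal E$ equals $2B$. The next theorem shows that $B$ is very unlikely to be positive semidefinite there. The bound must survive ill-conditioned features and residuals of very different sizes, so it assumes nothing quantitative about either.

**Theorem 5 (Curvature Bound).** *Let $\xi_1,\dots,\xi_n$ span $\mathbb R^r$, let $b\in\mathbb R^n$, and let $K\subseteq\mathbb R^{m\times r}$ be a subspace of dimension $k\ge\|b\|^2/4+\varepsilon rm$. If the $\Xi_d$ are independent standard Gaussians in $\mathrm{Sym}_m$, then*

$$\mathbb P\Big[\sum_d(U\xi_d)^T(\sqrt2\,\Xi_d+b_dI)(U\xi_d)\ge0\ \text{ for all }U\in K\Big]\le\exp\Big(-\frac{\varepsilon^4rm^2}{288}\Big).$$

*Proof.* **Step 1: change of basis.** Discard any zero $\xi_d$. Following Lewis (Studia Math., 1978), maximise

$$\log|\det\Gamma|-\tfrac14\sum_d\|\Gamma\xi_d\|^4$$

over invertible $\Gamma$. A maximiser exists because the $\xi_d$ span. Put $v_d=\Gamma\xi_d$ and $w_d=\|v_d\|^2$. The first-order condition and its trace give

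$$\sum_dw_dv_dv_d^T=I_r,\qquad\sum_dw_d^2=r.$$

Replacing $K$ by $K\Gamma^{-1}$, we may assume $\xi_d=v_d$. Define $V_d:K\to\mathbb R^m$ by $V_dU=Uv_d$. Then $\sum_dw_dV_d^TV_d=I_K$.

The map $\mathcal L\Xi=\sum_dV_d^T\Xi_dV_d$ is a contraction in Frobenius norm. Indeed, $\mathcal L\Xi$ is a compression of $\sum_dv_dv_d^T\otimes\Xi_d$, whose squared norm is $\sum_{d,d'}\langle v_d,v_{d'}\rangle^2\langle\Xi_d,\Xi_{d'}\rangle$. The symmetric nonnegative matrix $(\langle v_d,v_{d'}\rangle^2)$ fixes the positive vector $w$, so it has norm $1$.

**Step 2: a barrier function.** Set $\lambda=\varepsilon\sqrt m/3$ and $\tilde b=b+\lambda w$. Since $\|b\|\le2\sqrt{rm}$ and $\lambda\|w\|=\varepsilon\sqrt{rm}/3$,

$$\|\tilde b\|^2/4\le\|b\|^2/4+\varepsilon rm/2\le k-\varepsilon rm/2. \tag{6}$$

Let $A(\Xi)=\sqrt2\,\mathcal L\Xi+\sum_d\tilde b_dV_d^TV_d$. The event in the theorem is $\mathcal C=\{A\succeq\lambda I_K\}$.

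The function $\Phi(\Xi)=\log\det A(\Xi)$ is concave on the convex set $\{A\succ0\}$. Writing $N=-\nabla^2\Phi$, we have

$$\nabla\Phi=\sqrt2\,\mathcal L^*(A^{-1}),\qquad\langle\Xi',N\Xi'\rangle=2\operatorname{tr}\big[(A^{-1}\mathcal L\Xi')^2\big].$$

By Step 1, on $\mathcal C$,

$$\|\nabla\Phi\|^2\le2k/\lambda^2,\qquad0\preceq N\preceq(2/\lambda^2)I. \tag{7}$$

Put $P_d=V_dA^{-1}V_d^T$ and $t_d=\operatorname{tr}P_d$. We need two identities:

$$\langle\Xi,\nabla\Phi\rangle=k-\sum_d\tilde b_dt_d,\qquad\operatorname{tr}N=\sum_d\big(t_d^2+\operatorname{tr}P_d^2\big)\ge\sum_dt_d^2. \tag{8}$$

The first is $\operatorname{tr}(A^{-1}A)=k$. For the second, average $\langle\Xi',N\Xi'\rangle$ over a standard Gaussian $\Xi'$, using $2\,\mathbb E\operatorname{tr}(P\Xi_d'P\Xi_d')=(\operatorname{tr}P)^2+\operatorname{tr}P^2$.

**Step 3: transport.** Set $u=\varepsilon/8$ and $\sigma=u\lambda^2$. The map $\Xi\mapsto\Xi-\sigma\nabla\Phi(\Xi)$ is the gradient of a strongly convex function on $\{A\succ0\}$, so it is injective. The image of $\mathcal C$ has Gaussian measure at most one. Changing variables gives

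$$1\ge\mathbb E\Big[\mathbf 1_{\mathcal C}\,\det(I+\sigma N)\,\exp\big(\sigma\langle\Xi,\nabla\Phi\rangle-\tfrac{\sigma^2}2\|\nabla\Phi\|^2\big)\Big].$$

By (7), the eigenvalues of $\sigma N$ lie in $[0,2u]$, where $\log(1+x)\ge x/(1+u)$. By (7) and (8), the logarithm of the integrand on $\mathcal C$ is at least

$$\sigma\Big[(1-u)k+\sum_d\Big(\frac{t_d^2}{1+u}-\tilde b_dt_d\Big)\Big]\ge\sigma\Big[(1-u)k-(1+u)\frac{\|\tilde b\|^2}4\Big].$$

By (6) and $k\le rm$, this is at least $\sigma(\varepsilon/2-2u)rm=\varepsilon^4rm^2/288$. ∎

**Remark 6.** For $n=r=1$ and $K=\mathbb R^m$, the condition $b^2<4m$ is the spectral edge of the GOE. So the coefficient $1/4$ in Theorem 5 cannot be lowered. The exponent $rm^2$ exceeds the number of variables by a factor $m$, which pays for the count in the next section.

## 5 Negative Curvature Implies a Benign Landscape

In this section the system is regular on an open set $\mathcal W\subseteq\{\|W\|_F<L\}$, and (W) holds. Probabilities are over $\beta$.

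**Fact 7 (Bulinskaya and Kac–Rice).** *Let $O\subseteq\mathbb R^p$ be open. Let $\Psi:O\to\mathbb R^{p'}$ be smooth and affine in $\beta$, with $\Psi(t)$ a nondegenerate Gaussian for every $t$.*

*(a) If $p'>p$, then almost surely $\Psi$ has no zero.*

*(b) If $p'=p$, then almost surely all zeros are nondegenerate, and for Borel $\chi(t,\beta)\ge0$,*

$$\mathbb E\sum_{\Psi(t)=0}\chi=\int_O\mathbb E\big[\chi\,|\det\Psi'(t)|\ \big|\ \Psi(t)=0\big]\,p_{\Psi(t)}(0)\,dt.$$

See Azaïs–Wschebor, *Level Sets and Extrema of Random Processes and Fields* (2009), Chapter 6. In this finite-dimensional form, these are Sard's theorem and the area formula for the projection of the manifold $\{(t,\beta):\Psi=0\}$ to $\beta$.

A *flat* is a set $T=\{d:x_d\in V\}$, where $V$ is the span of some of the features. Its rank is $r=\dim V$. The function $\mathcal E_T$ depends only on the restriction $W|_V$. Call this restriction *full* if $\{x_d:d\in T,\ e_d\ne0\}$ spans $V$.

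### 5.1 Residuals that span

**Lemma 8 (Counting Bound).** *Fix a flat of rank $r\ge1$, and put $\rho=\zeta/(4mD)$. Among the restrictions of points of $\mathcal W$, the expected number of full critical points of $\mathcal E_T$ with $\nabla^2\mathcal E_T\succeq0$ is at most*

$$4\,(9L/\rho)^{rm}\exp(-\varepsilon^4rm^2/576).$$

*Proof.* **Step 1: coordinates.** Among the features in $V$, choose a basis of maximal volume. By Cramer's rule, each $x_d$ with $d\in T$ has coordinates $c_d\in[-1,1]^r$ in this basis. Let the columns of $Z\in[-L,L]^{m\times r}$ be the images of the basis under $W$, so that $Wx_d=Zc_d$.

For the rest of the proof, indices run over $T$, and $J$ and $B$ refer to the variable $Z$. Treat the residuals as additional unknowns by setting

$$\Psi(Z,\hat e)=\Big(\sum_d\hat e_dg_dc_d^T,\ \ (a_d-y_d-\hat e_d)_d\Big). \tag{9}$$

We restrict $\hat e$ to the open set on which $\{c_d:\hat e_d\ne0\}$ spans. There $\Psi$ is a surjective affine image of the jet, hence a nondegenerate Gaussian. Its zeros correspond to the full critical points. Its derivative at a zero is $\begin{pmatrix}B&J^T\\J&-I\end{pmatrix}$, with absolute determinant $|\det(J^TJ+B)|$.

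For a nonnegative function $p$ of the jet, define

$$\mathcal I(p)=\int\frac{da}{\det(\sum_de_d^2c_dc_d^T)^{m/2}}\int_{\{g:\ \sum_de_dg_dc_d^T=0\}}dg\int d\Xi\ \,|\det(J^TJ+B)|\ p(a,g,\Xi).$$

Here $e=a-y$, and $dg$ is Euclidean volume on the indicated subspace. The functional $\mathcal I$ is linear and monotone. It depends neither on $Z$ nor on the law of the system.

Let $p_Z$ be the density of the jet at $Z$, and let $\chi$ be the indicator of $J^TJ+B\succeq0$. By Fact 7(b), the expectation we want is $\int\mathcal I(\chi p_Z)\,dZ$.

We will use one comparison of centred Gaussian densities twice. In dimension at most $n_0$,

$$\Sigma\preceq\Sigma'\preceq(1+5\zeta)\Sigma\quad\Longrightarrow\quad p_\Sigma\le(1+5\zeta)^{n_0/2}p_{\Sigma'}\le2p_{\Sigma'}. \tag{10}$$

Let $q$ be the centred Gaussian density with covariance $(1+\zeta)I$. Regularity and (10) give $p_Z\le2q$. The expectation is therefore at most $2(2L)^{rm}\mathcal I(\chi q)$.

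**Step 2: the second-order condition.** Under $q$, the $\Xi_d$ are independent of each other and of $(a,g)$. Fix $(a,g)$ and let $K=\ker J$. By (W),

$$\dim K\ge rm-|T|\ge\|y_T\|^2/4+\varepsilon rm.$$

Recall that $H_d=\sqrt2\,\Xi_d-a_dI$, and note that $-e_da_d=-e_d^2-e_dy_d\le|e_d||y_d|$. Put $\xi_d=|e_d|^{1/2}c_d$. If $\chi=1$, then for all $U\in K$,

$$0\le B[U,U]\le\sum_d(U\xi_d)^T\big(\sqrt2\operatorname{sign}(e_d)\,\Xi_d+|y_d|I\big)(U\xi_d).$$

The signs do not change the law of $\Xi$. After dividing by $\sqrt{1+\zeta}$, Theorem 5 bounds the conditional probability of this event by $e^{-\varepsilon^4rm^2/288}$.

The determinant $\Delta=\det(J^TJ+B)$ is a polynomial of degree at most $rm$ in $\Xi$. Gaussian hypercontractivity gives $\|\Delta\|_4\le3^{rm/2}\|\Delta\|_2$, so Hölder's inequality gives $\|\Delta\|_2\le3^{rm}\|\Delta\|_1$. Apply Cauchy–Schwarz in $\Xi$ and integrate over $(a,g)$:

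$$\mathcal I(\chi q)\le3^{rm}e^{-\varepsilon^4rm^2/576}\,\mathcal I(q).$$

**Step 3: the total mass.** The denominator in $\mathcal I(q)$ degenerates when residuals approach zero. Following the idea of Gass and Stecconi (arXiv:2305.17586), we bound the integral by comparison with a polynomial system.

Take independent random quadratics $h_d$ whose jet $(a,g,\Xi)$ at the origin is centred Gaussian with covariance $(1+\zeta)(1-\zeta)^{-2}I$. Moving the base point of a quadratic by $v$ changes its jet to

$$a'=a+g^Tv+\tfrac12v^THv,\qquad g'=g+Hv,\qquad\Xi'=\Xi+(a'-a)I/\sqrt2.$$

Since $\|H\|\le2\|(a,g,\Xi)\|$, this linear map is within $4\sqrt m\|v\|$ of the identity when $\|v\|\le1$. For $Z\in(-\rho,\rho)^{m\times r}$ we have $\|Zc_d\|\le\sqrt m\,r\rho$, so the map is within $\zeta$ of the identity. The jet at such a $Z$ thus has covariance between $(1+\zeta)I$ and $(1+5\zeta)(1+\zeta)I$. By (10), its density is at least $q/2$.

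For this system, $\nabla\mathcal E_T=0$ consists of $rm$ equations of degree at most three. By Bézout's theorem there are at most $3^{rm}$ nondegenerate solutions. Fact 7(b) therefore gives

$$\tfrac12(2\rho)^{rm}\,\mathcal I(q)\le3^{rm}.$$

Combining the three steps proves the lemma. ∎

### 5.2 Residuals that do not span

If only a few points have nonzero error, the points already fitted might block every direction of negative curvature. The next lemma excludes this. Write $x^\perp$ for the projection of $x$ onto $V^\perp$.

**Lemma 9 (Fitted Points Do Not Obstruct).** *Almost surely the following holds for every flat $T$, including $T=\emptyset$, and every $W\in\mathcal W$. If $W|_V$ is a full critical point of $\mathcal E_T$ and $e_d=0$ for all $d\notin T$, then the matrices $g_d(x_d^\perp)^T$, $d\notin T$, are linearly independent.*

*Proof.* Suppose $\sum_{d\in S}u_dg_d(x_d^\perp)^T=0$, where $S$ is nonempty and disjoint from $T$, and every $u_d$ is nonzero. Normalise the first $u_d$ to $1$. There are finitely many pairs $(T,S)$, so fix one.

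Let $V'=V+\operatorname{span}\{x_d:d\in S\}$ have dimension $r'$. The unknowns $(W|_{V'},\hat e,u)$ range over an open set of dimension $r'm+|T|+|S|-1$. They satisfy three groups of equations:

- the $rm+|T|$ equations $\Psi=0$ of (9);
- the $|S|$ equations $a_d=y_d$ for $d\in S$;
- the $(r'-r)m$ equations $\sum_{d\in S}u_dg_d(x_d^\perp)^T=0$.

The groups use disjoint coordinates of the jet, and each is a surjective affine function of its coordinates. Together they form a nondegenerate Gaussian field with one more equation than unknowns. Fact 7(a) applies. ∎

**Theorem 10 (Benign Landscape).** *If $m\ge C\varepsilon^{-4}\log(DmL)$, then $\mathcal W$ is benign with probability at least $1-e^{-m}$.*

*Proof.* There are at most $D^r$ flats of rank $r$. Summing Lemma 8 over all nonempty flats gives at most $e^{-m}$. Assume that none of the points counted there exists, and that Lemma 9 holds.

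Let $W\in\mathcal W$ have $\nabla\mathcal E=0$ and $\nabla^2\mathcal E\succeq0$. Put $V=\operatorname{span}\{x_d:e_d\ne0\}$, and let $T$ be its flat. By (1), $W|_V$ is a full critical point of $\mathcal E_T$.

Suppose $V\ne0$, and take any $U_1$ vanishing on $V^\perp$. By Lemma 9, some $U_2$ vanishing on $V$ satisfies $g_d^T(U_1+U_2)x_d=0$ for all $d\notin T$. These indices also have $e_d=0$, so (1) gives

$$\nabla^2\mathcal E_T[U_1,U_1]=\nabla^2\mathcal E[U_1+U_2,\,U_1+U_2]\ge0.$$

Thus $W|_V$ is one of the excluded points, a contradiction.

Hence $V=0$ and $\mathcal E=0$. Lemma 9 with $T=\emptyset$ gives $R\succ0$. ∎

## 6 A Benign Landscape Implies GD Convergence

A *period* is a matrix $P$ such that $e(W+P)=e(W)$ for all $W$.

**Lemma 11 (Convergence).** *Suppose the $h_d$ are real analytic, $\eta\sup\|\nabla^2\mathcal E\|<1$, and $\mathcal W$ is benign. For Lebesgue-almost every $W_0$, the following holds. If the iterates, possibly translated by periods, accumulate at a point of $\mathcal W$, then the run succeeds.*

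*Proof.* We first use the argument of Absil, Mahony and Andrews (SIAM J. Optim., 2005). Let $W_*$ be the accumulation point. By (2), $\mathcal E_t$ decreases to $\mathcal E_*=\mathcal E(W_*)$. If it reaches this value, the run is constant from then on.

Otherwise, use the Łojasiewicz inequality $\|\nabla\mathcal E\|_F\ge c_*|\mathcal E-\mathcal E_*|^{1-\vartheta}$, valid near $W_*$ for some $c_*>0$ and $\vartheta\in(0,1)$. Together with (2) and concavity, it gives

$$\|W_{t+1}-W_t\|_F\le\frac2{c_*\vartheta}\big[(\mathcal E_t-\mathcal E_*)^\vartheta-(\mathcal E_{t+1}-\mathcal E_*)^\vartheta\big]$$

near every translate of $W_*$ by a period. The right side telescopes. After a sufficiently late and close visit, the run therefore stays nearby and has finite length. Its limit is a critical point, and it is a translate of $W_*$ because the periods form a closed set.

Under our step-size condition, the GD map is a diffeomorphism. Moreover, the starting points that converge to a critical point with a negative Hessian eigenvalue form a null set (Panageas–Piliouras, ITCS 2017; Lee et al., Math. Programming, 2019). Outside this set, benignity gives $\mathcal E=0$ and $R\succ0$ at the limit.

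In that case $\det R$ is a nonzero analytic function, so its zero set is null. All preimages of that set under the iterated GD map are null too. Discarding them gives $R_t\succ0$ for every $t$. Since the limit of $R_t$ is also positive definite, $\inf_t\lambda_{\min}(R_t)>0$. ∎

**Corollary 12 (Gaussian Readout).** *Assume (W), $m\ge C\varepsilon^{-4}\log(DmL/\delta)$, $F\ge(Dm/\delta)^C$ and $0<\eta\le F^{-2}$. With probability at least $1-\delta$ over the Gaussian readout, $\mathcal W_L$ is benign, and for almost every $W_0$, a run with an accumulation point in $\mathcal W_L$ succeeds.*

*Proof.* Combine Lemma 4(a), (5), Theorem 10 and Lemma 11. ∎

## 7 Along the GD Trajectory

Corollary 12 allows a run to escape to infinity or to bring two pre-activations together. The periodic model avoids both problems: its parameter space is a torus, and it is regular everywhere. We prove success there and then transfer it to the network.

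### 7.1 Stability of success

Fix $X$, $F$ and $\eta$. Let $\mathcal O$ be the set of tuples $(\omega,\theta,\phi,\beta,y)$ for which $\eta\Lambda_*<1$ and GD for the system (4), started at $0$, succeeds.

**Lemma 13.** *The set $\mathcal O$ is open.*

*Proof.* Take a tuple in $\mathcal O$, with limit $W_\infty$. Choose $\mu,\varrho>0$ such that $R\succeq2\mu I$ at every iterate and on the closed ball of radius $\varrho$ about $W_\infty$. Choose $t_0$ such that

$$\|W_{t_0}-W_\infty\|_F+2\sqrt{\mathcal E_{t_0}/\mu}<\varrho.$$

Keep the ball fixed and perturb the tuple slightly. By continuity, this inequality and $\eta\Lambda_*<1$ persist. Also $R\succeq\mu I$ on the ball and at the iterates up to $t_0$. By induction, (3) keeps all later iterates in the ball. It then gives a convergent run with $\mathcal E_t\to0$. ∎

### 7.2 The main theorem

**Theorem 14 (GD at the Interpolation Threshold).** *Suppose*

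$$Q\ge(DM')^C,\qquad M'\ge C\varepsilon^{-4}\log(MQ/\delta),\qquad F\ge(DM'/\delta)^C,\qquad0<\eta\le F^{-2}.$$

*There is $\tau_0>0$, depending only on $D,M,M',Q,F,\eta,\varepsilon,\delta$, with the following property.*

*Fix any distinct nonzero features in $Q^{-1}\mathbb Z^M$ of norm at most $1$, and any labels with $\operatorname{load}(X,y)\le(1-\varepsilon)M'$. Draw the grid readout with precision $Q$ and dither $0<\tau\le\tau_0$. Independently draw $W_0$ with i.i.d. $\mathcal N(0,s^2)$ entries, where $s\ge\tau^{-2}$.*

*Then, with probability at least $1-\delta$, GD converges to a matrix that fits every label exactly, and*

$$\mu:=\inf_{t\ge0}\lambda_{\min}(R_t)>0,\qquad\mathcal E_t\le(1-2\eta\mu)^t\,\mathcal E_0\quad\text{for all }t.$$

*Proof.* **Step 1: the periodic model.** Adding $2\pi Q^2$ to an entry of $W$ changes each $\bar\omega_j^TWx_d$ by a multiple of $2\pi$. The cube $[-\pi Q^2,\pi Q^2]^{m\times M}$ therefore contains a translate of every matrix by a period. It lies in the open ball of radius $L=4Q^2\sqrt{mM}$.

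Our hypotheses give $L\le e^m$, $\ e^{-m}\le\delta/8$, and the condition of Theorem 10. Apply Lemma 4(b), Theorem 10 and (5). With probability at least $1-\delta/2$, the ball is benign and $\eta\Lambda_*<1$. The cube is compact, so by Lemma 11 almost every starting point then succeeds.

Starting at $U_0$ is equivalent to starting at $0$ with $\theta_j$ replaced by $\theta_j+U_0^T\bar\omega_j$. This replacement preserves both $\Lambda_*$ and the law of the model. Averaging over $U_0$ in the cube and using Fubini's theorem gives

$$\mathbb P_{\rm periodic}(\mathcal O)\ge1-\delta/2. \tag{11}$$

**Step 2: the network converges in law to the periodic model.** In the variable $W-W_0$, the network is exactly the system (4), with

$$\omega_j=\bar\omega_j+\tau\nu_j,\qquad\theta_j=W_0^T\omega_j\pmod{2\pi Q}.$$

Take any sequence with $\tau\to0$ and $s\ge\tau^{-2}$, and condition on $(\bar\omega,\nu,\phi,\beta)$. For $n_1,\dots,n_F\in\mathbb Z^M$, not all zero,

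$$\mathbb E_{W_0}\exp\Big(\frac iQ\sum_jn_j^T\theta_j\Big)=\exp\Big(-\frac{s^2}{2Q^2}\Big\|\sum_j\bar\omega_jn_j^T+\tau\sum_j\nu_jn_j^T\Big\|_F^2\Big).$$

Almost surely, $\sum_j\nu_jn_j^T\ne0$ for all such choices simultaneously. Whether or not $\sum_j\bar\omega_jn_j^T$ vanishes, the norm above is at least $\tau\|\sum_j\nu_jn_j^T\|_F$ for small $\tau$. Since $s\tau\to\infty$, every nontrivial Fourier coefficient of $\theta$ tends to zero.

Thus the conditional law of $\theta$ tends to the uniform law, while $\omega\to\bar\omega$. By dominated convergence, $(\omega,\theta,\phi,\beta)$ converges in law to the parameters of the periodic model.

**Step 3: conclusion.** Suppose no $\tau_0$ ensures $\mathbb P(\mathcal O)\ge1-\delta$. Then there is a sequence of admissible $(X,y,\tau,s)$ with $\tau\to0$ and $\mathbb P(\mathcal O)<1-\delta$.

There are finitely many choices of $X$, and for each the labels satisfying (W) form a compact set. Pass to a subsequence on which $X$ is constant and $y$ converges. By Step 2, Lemma 13, the portmanteau theorem and (11), $\liminf\mathbb P(\mathcal O)\ge1-\delta/2$. This is a contradiction.

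On $\mathcal O$, the stated rate follows from (3). ∎

### 7.3 Width accounting

**Proposition 15 (Lower Bound).** *If $M'<\operatorname{load}(X,0)$, then for every $C^1$ readout, $R$ is singular everywhere, and the label vectors that can be fitted exactly form a null set.*

*Proof.* Some $T$ spanning a subspace $V$ of dimension $r$ has $|T|>rM'$. The outputs indexed by $T$ are a $C^1$ function of $W|_V$, which has only $rM'$ coordinates. So their image is null and their Jacobian has dependent rows. ∎

Multiplying the readout by $\kappa>0$ and dividing the step size by $\kappa^2$ is equivalent to replacing $y$ by $y/\kappa$. If $|y_d|\le Y$, then

$$\operatorname{load}(X,y/\kappa)\le\Big(1+\frac{Y^2}{4\kappa^2}\Big)\operatorname{load}(X,0).$$

With the constant $\kappa=Y/\sqrt\varepsilon$, condition (W) therefore matches Proposition 15 to within a factor $1+3\varepsilon$ **for every feature matrix**. This scaling does not make training lazy, because the initial outputs are multiplied by $\kappa$ as well.

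**Corollary 16 (General Position).** *In the setting of Theorem 14, suppose $M\le D$, every $M$ features are linearly independent, and $|y_d|\le Y$. Then the conclusion holds whenever*

$$\boxed{\,MM'\ \ge\ \frac{1+Y^2/4}{1-\varepsilon}\,D.\,}$$

*After rescaling by $\kappa=Y/\sqrt\varepsilon$, it holds whenever $MM'\ge(1+3\varepsilon)D$.*

*Proof.* A set $T$ spans dimension $\min(|T|,M)$, so $\operatorname{load}(X,0)=D/M$. ∎

For fixed $\varepsilon,\delta$ and $Q=D^{O(1)}$, the logarithmic condition on $M'$ is automatic when $M=o(D/\log D)$. In particular, $M\asymp M'\asymp\sqrt D$ is covered.

General position can be replaced by the data hypothesis of [E, Conjecture 46]. For unit features, $|T|=\|X_T\|_F^2\le\operatorname{rank}(X_T)\|X\|^2$. So $\|XX^T\|\le C_XD/M$ gives $\operatorname{load}(X,0)\le C_XD/M$.

### 7.4 An explicit floor at larger width

The bootstrap of [E, §7.4] requires $M'\gtrsim D\sqrt{D/M}$ and assumes the static bound. For bounded labels, the next theorem removes both the factor $\sqrt{D/M}$ and that assumption. It needs no grid. At the choice $M\asymp\log D$ made in [E], it uses $O(D\log D)$ parameters.

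**Theorem 17 (Explicit Rate).** *Let $\|x_d\|=1$. Fix $W_0$ such that the closed unit Frobenius ball about it lies in $\mathcal W_L$. Suppose*

$$m\ge C\big(D+\|y\|^2+\log(L/\delta)\big),\qquad F\ge(Dm/\delta)^C,\qquad0<\eta\le1/(2m).$$

*With probability at least $1-\delta$ over the Gaussian readout, $\lambda_{\min}(R_t)\ge m/2$ and $\mathcal E_t\le(1-\eta m)^{2t}\mathcal E_0$ for all $t$.*

*Proof.* Condition on Lemma 4(a), and put $r_0=1/2100$.

*Initialization.* By regularity, $G_0$ is within $\zeta\|\Gamma\|_F$ in Frobenius norm of a standard Gaussian $m\times D$ matrix $\Gamma$. Standard Gaussian tail bounds give, with probability at least $1-\delta/4$, that all singular values of $G_0$ lie in $[0.99\sqrt m,\,1.01\sqrt m]$ and that $\sqrt{\mathcal E_0}\le r_0\sqrt m/3$.

Since $J^Tv=G\operatorname{diag}(v)X^T$ and $\|\operatorname{diag}(v)X^T\|_F=\|v\|$, the singular values of $J_0$ lie in the same interval. The same identity gives $\|J-J_0\|\le\|G-G_0\|$.

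*Uniform control.* For $\|U\|_F\le r_0$ and unit vectors $v,p$, consider the Gaussian process

$$\mathcal Y(U,v,p)=p^T\big(G(W_0+U)-G_0\big)v.$$

At each point of the ball, regularity bounds the standard deviation of $\sum_dp^TH_d\xi_d$ by $2\|p\|(\sum_d\|\xi_d\|^2)^{1/2}$, for any fixed vectors $p,\xi_d$. Change $U$, $v$ and $p$ in turn and integrate along segments. This gives

$$\|\mathcal Y(U,v,p)-\mathcal Y(U',v',p')\|_{L^2}\le2\big\|(v_dUx_d-v_d'U'x_d)_d\big\|+4r_0\|v-v'\|+2r_0\|p-p'\|.$$

These increments are dominated by those of

$$5\Big(\sum_dv_d\,\gamma_d^TUx_d+r_0\,\gamma'^Tv+r_0\,\gamma''^Tp\Big),$$

where the $\gamma$'s are independent standard Gaussian vectors. The sum over $d$ is at most $r_0\|[\gamma_1,\dots,\gamma_D]\|$. The Sudakov–Fernique inequality therefore gives $\mathbb E\sup\mathcal Y\le10r_0(\sqrt m+\sqrt D)\le20r_0\sqrt m$.

The process has standard deviation at most $2r_0$. By Gaussian concentration, with probability at least $1-e^{-m/8}$, we have $\|J-J_0\|\le21r_0\sqrt m=0.01\sqrt m$ throughout the ball of radius $r_0$.

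*Dynamics.* Let $\bar J_t$ be the average Jacobian along step $t$. While the step stays in this ball, $\|\bar J_tJ_t^T-mI\|\le m/2$. The step multiplies the residual vector by $I-2\eta\bar J_tJ_t^T$, which then has norm at most $1-\eta m$.

Step $t$ has length at most $2.04\,\eta\sqrt{m\mathcal E_t}$. By induction, the total length is at most $2.04\sqrt{\mathcal E_0/m}<r_0$. So the run stays in the ball, where $R\succeq(0.98)^2mI$. ∎

## 8 Related Work and Literature Positioning

**The closest work.** Montanari and Subag (arXiv:2306.13326, arXiv:2405.01735) solve systems of independent, rotation-invariant Gaussian equations by following negative curvature of the squared error. For homogeneous polynomials in $d$ unknowns, their Hessian descent handles $d-O(\sqrt{d\log d})$ equations in polynomial time.

The principle that a small surplus of unknowns forces negative curvature is theirs, building on Subag (Comm. Pure Appl. Math., 2021). In our problem, equation $d$ sees only $Wx_d$, and the features are arbitrary. The curvature term is therefore not a GOE matrix, and it can have very low rank. Theorem 5 and Lemma 9 handle these two difficulties.

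**Convergence for networks.** These results concern other architectures, so the table compares trained parameter counts only.

| Work | Setting | Trained parameters |
|---|---|---|
| Oymak–Soltanolkotabi (arXiv:1902.04674) | Shallow, first layer trained | about $D^2$ |
| Song et al. (arXiv:2111.01875) | Shallow, both layers trained | $\tilde O(D^{3/2})$ |
| Bombari–Amani–Mondelli (arXiv:2205.10217) | Deep, random data, amplified last layer | $D\operatorname{polylog}D$ |
| [E] | Frozen RFF readout, static bound assumed | $O(D^{3/2}\sqrt{\log D})$ |
| Corollary 16 | Frozen grid RFF readout, general position | $(1+Y^2/4)D/(1-\varepsilon)$ |

The earlier results in the table control the tangent kernel near initialization. Razborov (arXiv:2212.02323) extends that method for ReLU networks and reports experiments suggesting convergence almost up to the parameter-counting limit.

**Other borrowed ideas.**

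- Random Fourier features are due to Rahimi and Recht (NeurIPS 2007).
- Applying Kac–Rice to an auxiliary Gaussian process when the loss is non-Gaussian, as in (9), also appears in Asgari, Montanari and Saeed (arXiv:2502.01953).
- The identities (8) were suggested by Lehner's variational formula for the edge of a matrix-valued semicircular operator (Amer. J. Math., 1999).

## 9 What Is and Is Not Proved

**Proved.**

1. For the grid RFF readout, plain GD converges linearly under (W), with polynomial $F$ and an inverse-polynomial step size. No static bound or realizability is assumed.
2. For bounded labels, after a constant rescaling of the readout, (W) is optimal up to a factor $1+O(\varepsilon)$ for every feature matrix.
3. For the Gaussian readout, the separated region is benign under (W), and an explicit eigenvalue floor holds when $M'\gtrsim D+\|y\|^2$.

**Not proved.**

1. Theorem 14 gives no explicit bound on $\mu$ or $\tau_0$. It therefore bounds neither the running time nor the required initialization scale.
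2. For unrounded Gaussian frequencies, convergence at the threshold needs the accumulation hypothesis of Corollary 12.
3. We bypass the gradient independence statement of [E, Conjecture 46] and do not prove it. We also do not cover labels chosen after seeing $f_3$.
4. The parameter counts exclude the frozen readout. They do not settle the problem of training both layers of a standard two-layer network.

## 10 Open Problems

**Open Problem 1 (Distance Travelled).** Under (W), does GD with the Gaussian readout travel only a polynomial distance from a well-separated start? Together with Corollary 12, this would remove the grid.

**Open Problem 2 (The Rate).** Can $\mu$ in Theorem 14 be taken of order $M'$, with a constant depending only on $\varepsilon$?

**Open Problem 3 (The Label Term).** The coefficient $1/4$ is sharp in Theorem 5. Is it also necessary for GD to converge?
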